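# On Sharp Residual Bounds and the Optimality of Chebyshev Preconditioners for Shifted Hermitian Matrices

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the minimal residual (MR) and minimal error (ME) methods for matrices $A=T+i\sigma I$, where $\sigma$ is real and $T$ is Hermitian with spectrum in a given interval, assumed positive if $\sigma=0$. The worst-case relative MR residual after $k$ steps is the value $E_k(a)$ of a complex Chebyshev problem. We prove Freund's conjecture that the minimum of $E_k$ on the ellipse with foci $\pm1$ and semi-axis sum $R$ is $2/(R^k+R^{k-2})$, and we show that $E_k$ is strictly monotone on each quarter of the ellipse for $k\ge2$. For all $k$ and $a$, we enclose $E_k(a)$ between two elementary expressions which differ by at most five percent. For the approximation problem behind the ME method, we give an explicit bound which is asymptotically exact if $\sigma\ne0$. Finally, among the structure preserving polynomial preconditioners of a given degree, the Chebyshev preconditioner is shown to be, up to scaling, the unique minimizer of the worst-case MR residual once $k$ exceeds an explicit threshold. The threshold has the correct order for certain shifts.

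*Subject Classification:* 65F10, 41A50, 30C10.

## 1. Introduction

Discretizations of damped wave problems lead to linear systems $Ax=b$ with

$$A=T+i\sigma I,\qquad T=T^H,\quad \sigma\in\mathbb R. \tag{1}$$

Freund [6] analyzed conjugate gradient type methods for this class. Suppose that the spectrum of $T$ lies in $[\alpha,\beta]$, where $\alpha<\beta$, and that $\alpha>0$ if $\sigma=0$. These assumptions hold throughout the paper. Write

$$a:=\frac{\beta+\alpha+2i\sigma}{\beta-\alpha}=\cosh(\rho+i\psi),\qquad \rho>0,\quad R:=e^\rho . \tag{2}$$

Thus $a$ lies on the ellipse $\mathcal E_R$ with foci $\pm1$ and semi-axis sum $R$. The relative residual after $k$ steps of the minimal residual (MR) method is at most

$$E_k(a):=\min_{p\in\Pi_k:\ p(a)=1}\ \max_{z\in[-1,1]}|p(z)|, \tag{3}$$

where $\Pi_k$ is the space of complex polynomials of degree at most $k$. The MR error bound in [6, Theorem 4] rests on the estimate [6, Theorem 1]

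$$\frac1{R^k}<E_k(a)\le\frac2{R^k+R^{-k}}. \tag{4}$$

In [6, Remark 4] it is conjectured that the best lower bound on $\mathcal E_R$ is $2/(R^k+R^{k-2})$. The main result on preconditioning [6, Theorem 6] says that a shifted Chebyshev polynomial of degree $l$ preserves the form (1) and replaces $R$ by $R^l$ in the error bounds. This is optimality with respect to a bound. It leaves open which preconditioner minimizes the actual worst-case residual.

Problem (3) is classical for real $a$, and Freund and Ruscheweyh [7] solved it for purely imaginary $a$. Yuditskii [15] described the extremal polynomial for arbitrary $a$. His representation involves a two-interval domain which is determined, for each $k$ and $a$, by a transcendental equation; see also [1, Section 3]. Peherstorfer [13] obtained elementary asymptotic formulae for fixed $a$ and $k\to\infty$.

Freund's conjecture amounts to a sharp form of Bernstein's inequality on $\mathcal E_R$ for complex polynomials bounded on $[-1,1]$. For real polynomials, the sharp inequality is due to Duffin and Schaeffer [3]. For complex polynomials, bounds of the form $R^k/2+O(R^{k-2})$ were given in [4,5]. We are not aware of an earlier proof of the conjecture.

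In this paper, we prove the conjecture as a consequence of a monotonicity theorem. We also replace (4), whose two sides can differ by a factor close to 2, by elementary bounds whose quotient never exceeds $21/20$. For the minimal error (ME) method, we derive a new bound for the underlying approximation problem, which is asymptotically exact for non-real $a$.

We then strengthen [6, Theorem 6] for the MR method. Let $2\phi$ be the angle under which $[\alpha+i\sigma,\beta+i\sigma]$ is seen from the origin. If $k\cos\phi\,\sinh(2l\rho)\ge24$, the Chebyshev preconditioner is, up to scaling, the only one that minimizes the worst-case residual among the structure preserving preconditioners of degree less than $l$. This statement becomes false if $24$ is replaced by a sufficiently small positive constant. We also determine how much the Chebyshev preconditioner can lose for given $k$ and $R^l$.

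Section 2 collects the known facts that we need. Section 3 reduces (3) to a recursion in two real variables. The error bounds are proved in Section 4, and Section 5 treats preconditioning.

We write $\|\cdot\|$ for the Euclidean norm, $\|p\|_\infty$ for the maximum of $|p|$ on $[-1,1]$, and $T_k$ for the $k$th Chebyshev polynomial. All statements refer to exact arithmetic.

## 2. Two methods and two approximation problems

Let $x_\star=A^{-1}b$, $r_0=b-Ax_0$, and $K_k=\operatorname{span}\{r_0,\dots,A^{k-1}r_0\}$. The iterate $x_k^{MR}$ minimizes $\|b-Ax\|$ over $x_0+K_k$, and $x_k^{ME}$ minimizes $\|x_\star-x\|$ over $x_0+A^HK_k$. With $z(\lambda):=a-2\lambda/(\beta-\alpha)$, the matrix $Z:=z(A)$ is Hermitian with spectrum in $[-1,1]$, and

$$\|b-Ax_k^{MR}\|=\min_{p\in\Pi_k:\ p(a)=1}\|p(Z)r_0\|. \tag{5}$$

For $k\ge2$, set

$$E_k^{(r)}(a):=\min_{q\in\Pi_{k-2}}\|1-(z-a)(z-\bar a)q(z)\|_\infty . \tag{6}$$

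By [6, Theorem 2 and its proof], the optimal polynomial in (6) is real and attains its norm with alternating signs at $k$ or more points of $[-1,1]$. By [6, Theorem 4],

$$\|x_\star-x_k^{ME}\|\le E_{k+1}^{(r)}(a)\,\|x_\star-x_0\|. \tag{7}$$

Both $E_k$ and $E_k^{(r)}$ are invariant under $a\mapsto\bar a$ and $a\mapsto-a$.

With any $a=\cosh\zeta\notin[-1,1]$, where $\zeta=\rho+i\psi$ and $\rho>0$, we associate the numbers

$$d:=|\sinh\zeta|,\qquad c:=\frac{\sinh\rho}{d},\qquad t:=\frac d{\cosh\rho},\qquad \mu:=\cosh\rho-d. \tag{8}$$

Since $d^2=\sinh^2\rho+\sin^2\psi=\cosh^2\rho-\cos^2\psi$, we have

$$0<c\le1,\qquad 0<t\le1,\qquad ct=\tanh\rho,\qquad 0\le\mu\le1/R .$$

Moreover,

$$\sqrt{\frac{a-1}{a+1}}=\tanh\frac\zeta2=\frac{\sinh\rho+i\sin\psi}{\cosh\rho+\cos\psi}. \tag{9}$$

Hence $c=\cos\phi$, where $2\phi\in[0,\pi)$ is the angle under which $[-1,1]$ is seen from $a$. For the point (2), this is the angle mentioned in the introduction.

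It is convenient to work with

$$M_k(a):=1/E_k(a)=\max\{|p(a)|:\ p\in\Pi_k,\ \|p\|_\infty\le1\}.$$

The function $M_k$ is continuous on $\mathbb C$ and equals 1 on $[-1,1]$. A polynomial attaining the maximum is called *extremal*. The next proposition is known; see [7,15] for the structure of extremal polynomials and [8,10] for part b). We include the short proof.

**Proposition 1.** *Let $k\ge1$ and $a\notin[-1,1]$.*

*a) An extremal polynomial $p$ has modulus one at exactly $k+1$ points of $[-1,1]$, including $\pm1$. There is a real $S\in\Pi_{k-1}$ such that $|p(x)|^2+(1-x^2)S(x)^2=1$ for real $x$.*

*b) The largest value of the right-hand side of (5), over all Hermitian $Z$ with spectrum in $[-1,1]$ and all unit vectors $r_0$, is $E_k(a)$. It is attained for a diagonal $Z$ of order $k+1$.*

*Proof.* Let $X=\{x\in[-1,1]:|p(x)|=1\}$. No $q\in\Pi_k$ satisfies both $q(a)=p(a)$ and $|q|<1$ on $X$, since otherwise $\|(1-\epsilon)p+\epsilon q\|_\infty<1$ for small $\epsilon>0$. By interpolation, $X$ therefore has at least $k+1$ points.

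By (4), $p$ is not constant. Thus $1-|p(x)|^2$ is a nonzero real polynomial of degree at most $2k$, and its zeros in $(-1,1)$ have even multiplicity. Counting zeros gives a).

Let $\ell_j$ be the Lagrange polynomials for the points $y_0,\dots,y_k$ of $X$, and let $\Sigma=\sum_j|\ell_j(a)|$. There is a $q\in\Pi_k$ with $q(a)=p(a)$ and $|q|=M_k(a)/\Sigma$ on $X$. Hence $\Sigma\le M_k(a)$.

Take $Z=\operatorname{diag}(y_j)$, and let $r_0$ have the entries $(|\ell_j(a)|/\Sigma)^{1/2}$. For $q\in\Pi_k$ with $q(a)=1$, the Cauchy–Schwarz inequality yields

$$1\le\sum_j|\ell_j(a)|\,|q(y_j)|\le\Sigma\,\|q(Z)r_0\|.$$

So the value of (5) is at least $E_k(a)$. The opposite inequality holds for all $Z$ and $r_0$ by the spectral theorem. ∎

## 3. A recursion for the complex approximation problem

We define

$$D(\zeta)=\begin{pmatrix}e^{\zeta/2}&0\\0&e^{-\zeta/2}\end{pmatrix},\quad U(\omega)=\begin{pmatrix}\cos\omega&i\sin\omega\\ i\sin\omega&\cos\omega\end{pmatrix},\quad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

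For real angles $\omega_0,\omega_1,\dots$, let

$$u_0=\tfrac1{\sqrt2}(1,1)^T,\qquad u_{j+1}=D(\zeta)U(\omega_j)u_j . \tag{10}$$

The factorization in the following proof is a version of the one used in quantum signal processing [11,9]. We evaluate it at a point where $D(\zeta)$ is not unitary and split the product in the middle.

**Theorem 1.** *Let $k\ge1$ and $a=\cosh\zeta$, where $\zeta=\rho+i\psi$ and $\rho>0$. Then $M_k(a)$ is the maximum of $\|u_k\|^2$ over all angles in (10). Equivalently, $M_k(a)$ is the maximum of $n_k$ over all real sequences with $n_0=m_0=1$ and*

$$\begin{aligned}n_{j+1}&=n_j\cosh\rho+\xi_j\sinh\rho,\\ m_{j+1}&=m_j\cos\psi-\eta_j\sin\psi,\end{aligned}\qquad\quad \xi_j^2+\eta_j^2=n_j^2-m_j^2 . \tag{11}$$

*Proof.* First, fix the angles and regard $F=u_k^TU(\omega_k)u_k$ as a function of $\zeta$. It is a linear combination of $e^{j\zeta}$, $|j|\le k$. From $JD(\zeta)=D(-\zeta)J$, $JU=UJ$, and $Ju_0=u_0$, we get $u_k(-\zeta)=Ju_k(\zeta)$. Hence $F$ is even, and $F=p(\cosh\zeta)$ with $p\in\Pi_k$. For imaginary $\zeta$ all the matrices are unitary, so $\|p\|_\infty\le1$.

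If $u_k=(f_+,f_-)^T$ at the given point $\zeta$, then

$$p(a)=\tfrac12e^{i\omega_k}(f_++f_-)^2+\tfrac12e^{-i\omega_k}(f_+-f_-)^2 .$$

Choosing $\omega_k$ so that the moduli of the two terms add, we obtain $|p(a)|=\|u_k\|^2$. Thus $M_k(a)\ge\max\|u_k\|^2$.

For the converse, let $\mathcal H_N$ be the set of functions

$$h(\zeta)=\sum_{j=0}^Nh_je^{(j-N/2)\zeta},\qquad h_j\in\mathbb C^2,$$

such that $h(-\zeta)=Jh(\zeta)$ and $\|h\|=1$ on the imaginary axis. We claim that every $h\in\mathcal H_N$, $N\ge1$, has the form $U(\omega)D\hat h$ with $\hat h\in\mathcal H_{N-1}$.

Indeed, $h_N=Jh_0$, and the highest Fourier coefficient of $\|h\|^2$ vanishes. With $h_0=(v_1,v_2)^T$, this means $h_0^HJh_0=2\operatorname{Re}(\bar v_1v_2)=0$. So $v_1$ and $iv_2$ are linearly dependent over $\mathbb R$, and the first entry of $U(-\omega)h_0$ is zero for some real $\omega$. The second entry of $U(-\omega)h_N$ is then zero as well. Therefore $\hat h=D^{-1}U(-\omega)h$ belongs to $\mathcal H_{N-1}$, as claimed. The elements of $\mathcal H_0$ are the vectors $e^{i\omega}u_0=U(\omega)u_0$.

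Now take $p$ and $S$ from Proposition 1, both evaluated at $\cosh\zeta$. Then

$$h=\tfrac1{\sqrt2}\,(p+S\sinh\zeta,\ p-S\sinh\zeta)^T\in\mathcal H_{2k}.$$

Applying the claim $2k$ times and using that $D$ and $U$ are symmetric, we find

$$p(a)=u_0^Th=u_0^TU(\omega_{2k})D\cdots U(\omega_1)DU(\omega_0)u_0=\tilde u_k^TU(\omega_k)u_k .$$

Here $\tilde u_k$ is generated by (10) from the angles $\omega_{2k},\dots,\omega_{k+1}$. Hence $M_k(a)\le\|\tilde u_k\|\,\|u_k\|$, which proves the first assertion.

Finally, write $U(\omega_j)u_j=(f_+,f_-)^T$ and put

$$n_j=|f_+|^2+|f_-|^2,\qquad \xi_j=|f_+|^2-|f_-|^2,\qquad m_j+i\eta_j=2f_+\bar f_- . \tag{12}$$

Then

$$n_j\pm m_j=|f_+\pm f_-|^2,\qquad \xi_j-i\eta_j=(f_++f_-)\overline{(f_+-f_-)}.$$

The matrix $U(\omega)$ multiplies the sum of the entries of a vector by $e^{i\omega}$ and their difference by $e^{-i\omega}$. So $n_j=\|u_j\|^2$ and $m_j$ do not depend on $\omega_j$, while $(\xi_j,\eta_j)$ runs through the whole circle in (11) as $\omega_j$ varies. Multiplication by $D(\zeta)$ gives the two update formulae. ∎

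## 4. Error bounds

We start with problem (3). With $t$ from (8), define

$$t_0=0,\qquad t_{j+1}=\frac{t+t_j}{1+t\,t_j}. \tag{13}$$

Thus $t_k=\tanh(k\operatorname{artanh}t)$ if $t<1$, and $t_k=1$ for $k\ge1$ if $t=1$.

**Theorem 2.** *Let $a=\cosh(\rho+i\psi)\in\mathcal E_R$, $R>1$.*

*a) For $k\ge2$ and fixed $R$, $E_k(a)$ is a strictly decreasing function of $\psi\in[0,\pi/2]$.*

*b) For $k\ge1$,*

$$E_k^-(a):=\frac{1+c}{R^k+c\mu^k}\ \le\ E_k(a)\ \le\ \frac{1+c\,t_k}{R^k}=:E_k^+(a). \tag{14}$$

*The two bounds coincide if $k=1$, if $a$ is real, or if $a$ is purely imaginary.*

*c) For $k\ge1$, we have $E_k^+(a)/E_k^-(a)\le1+\min\{1/20,\,R^{-2k}\}$.*

*Proof.* We may assume $0\le\psi\le\pi/2$. For a solution of (11), set $w_j=(n_j^2-m_j^2)^{1/2}$.

a) Let $0\le\hat\psi<\psi\le\pi/2$, and mark a maximizing solution of (11) for $\hat\psi$ by hats. We construct a solution for $\psi$ with

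$$n_j\ge\hat n_j,\qquad 0\le m_j\le|\hat m_j|. \tag{15}$$

This holds for $j=0$. If it holds for $j$, then $w_j\ge\hat w_j$, and we can choose

$$\eta_j=\min\{|\hat\eta_j|,\ m_j\cot\psi\},\qquad \xi_j=(w_j^2-\eta_j^2)^{1/2}\ge|\hat\xi_j| .$$

It follows that $n_{j+1}\ge\hat n_{j+1}$ and

$$m_{j+1}=\max\{0,\ m_j\cos\psi-|\hat\eta_j|\sin\psi\}\le\max\{0,\ |\hat m_j|\cos\hat\psi-|\hat\eta_j|\sin\hat\psi\}\le|\hat m_{j+1}|.$$

This proves (15). Since $n_1=\hat n_1=\cosh\rho$ and $m_1=\cos\psi<\cos\hat\psi=\hat m_1$, we even have $\xi_1>|\hat\xi_1|$. Thus $n_j>\hat n_j$ for $j\ge2$, and a) follows from Theorem 1.

b) In the notation (12), $w_j=|f_+^2-f_-^2|$. Therefore

$$n_{j+1}=Rn_j-2|f_-|^2\sinh\rho,\qquad w_{j+1}=|e^\zeta f_+^2-e^{-\zeta}f_-^2|\le Rw_j+2d|f_-|^2 .$$

Since $cd=\sinh\rho$, induction gives $n_j+cw_j\le R^j$. By (11),

$$n_{j+1}\le n_j\cosh\rho+d\,cw_j\le\mu n_j+dR^j .$$

We have $\mu\ge0$ and $R-\mu=(1+c)d$. A second induction thus gives $n_k\le(R^k+c\mu^k)/(1+c)$, which is the lower bound in (14).

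For the upper bound, we construct a solution of (11) with

$$n_j=\frac{R^j}{1+ct_j},\qquad m_j=n_j\sqrt{1-t_j^2}. \tag{16}$$

Suppose that (16) holds for $j$, as it does for $j=0$. Then $w_j=n_jt_j$. Write $t'=t_{j+1}$ and choose

$$\xi_j=w_j\frac{c+t'}{1+ct'},\qquad \eta_j=w_j\frac{\sqrt{(1-c^2)(1-t'^2)}}{1+ct'} .$$

These numbers satisfy $\xi_j^2+\eta_j^2=w_j^2$. By $ct=\tanh\rho$ and (13),

$$n_{j+1}=n_j\cosh\rho\,\Big(1+t\,t_j\frac{c(c+t')}{1+ct'}\Big)=n_j\cosh\rho\,\frac{(1+ct)(1+ct_j)}{1+ct'}=\frac{R^{j+1}}{1+ct'} .$$

Furthermore,

$$\cos\psi=\sqrt{1-t^2}\,\cosh\rho,\qquad \sin\psi=t\sqrt{1-c^2}\,\cosh\rho,$$

and $(1-t^2)(1-t_j^2)=(1+t\,t_j)^2(1-t'^2)$. Hence

$$m_{j+1}=n_j\cosh\rho\,\sqrt{1-t'^2}\,\Big(1+t\,t_j-t\,t_j\frac{1-c^2}{1+ct'}\Big)=n_{j+1}\sqrt{1-t'^2}.$$

This proves (16), and with it (14).

For $k=1$, both bounds equal $1/\cosh\rho$. For real $a$, we have $c=1$, $\mu=1/R$, $t_k=\tanh k\rho$, and both equal $1/\cosh k\rho$. For imaginary $a$, we have $t=1$, $\mu=0$, $c=\tanh\rho$, and both equal $2/(R^k+R^{k-2})$.

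c) From (14),

$$\frac{E_k^+}{E_k^-}-1=\frac c{1+c}\Big((1+ct_k)(\mu/R)^k-(1-t_k)\Big). \tag{17}$$

This is at most $R^{-2k}$. For the other estimate we may assume $t=\tanh\chi<1$. Then

$$\frac\mu R=\frac{1-t}{1+ct}\le\frac{1-t}{(1+t)^c}\le e^{-(1+c)\chi}.$$

With $y=e^{-k\chi}$, it follows that $(\mu/R)^k\le y^{1+c}\le y^2+(1-c)y(1-y)$. Also, $1-t_k=y^2(1+t_k)$ and $1-y\le t_k\le1$. So (17) is at most

$$\frac{c(1-c)}{1+c}\Big((1+ct_k)y(1-y)-t_ky^2\Big)\le\frac{c(1-c)}{1+c}\Big(y(1-y)^2+c\,y(1-y)\Big).$$

The last bracket is at most $4/27+c/4\le(1+c)/5$. Hence (17) is at most $c(1-c)/5\le1/20$. ∎

Parts a) and b) settle the conjecture in [6, Remark 4].

**Corollary 1.** *For $k\ge1$, $R>1$, and $a\in\mathcal E_R$,*

$$\tfrac12(R^k+R^{-k})\le M_k(a)\le\tfrac12(R^k+R^{k-2}). \tag{18}$$

*For $k\ge2$, equality holds on the left exactly for real $a$, and on the right exactly for purely imaginary $a$.*

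*Remark 1.* For $k\ge2$ and non-real $a$, the bound $E_k^+(a)$ is strictly smaller than the upper bound in (4). Indeed, $t>\tanh\rho$, and $\tanh k\chi/\tanh\chi$ decreases strictly in $\chi$, so $ct_k<\tanh k\rho$. Letting $k\to\infty$ in (14) recovers the known limit $R^kE_k(a)\to1+c$ (cf. [13,15]).

For problem (6), and again in Section 5, we need to locate the values of certain real polynomials at $a$. For $l\ge2$, let $\mathcal B_l$ be the set of real $Q\in\Pi_l$ with $\|Q\|_\infty\le1$. Let $\mathcal Z_l$ consist of those $Q\in\mathcal B_l$ which take the values $\pm1$ alternately at $l$ or more points of $[-1,1]$.

For $0<\psi<\pi$, we have $\cot\phi=\sinh\rho/\sin\psi$, and we set

$$\gamma(\theta):=\operatorname{arsinh}(\cot\phi\,\sin\theta),\qquad0\le\theta\le\pi .$$

This function is concave, and

$$\gamma(\theta)\ge\tanh\gamma(\theta)\ge c\sin\theta. \tag{19}$$

The next proof compares the Green functions of a set and of a polynomial preimage containing it, a device used for Chebyshev polynomials in [2].

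**Proposition 2.** *Let $0<\psi<\pi$, $l\ge2$, and $Q\in\mathcal Z_l$, $Q\ne\pm T_l$. Then $Q(a)=\cosh(\tilde\rho+i\tilde\psi)$ with $0<\tilde\rho<l\rho$. There are a closed interval $\Theta\subset[0,\pi]$, possibly a point, and a probability measure $\nu$ on $\Theta$ with the following properties.*

*a) For one choice of the sign,*

$$\delta:=l\rho-\tilde\rho=\int\gamma(\theta)\,d\nu,\qquad \pm(l\psi-\tilde\psi)\equiv\int\theta\,d\nu\pmod\pi . \tag{20}$$

*b) If $\Theta\supset[\pi/2,3\pi/4]$, then $\delta\ge l\rho/(\pi\sqrt2)$.*

*c) For fixed $a$, the length of $\Theta$ tends to $0$ as $l\to\infty$, uniformly in $Q$.*

*Proof.* If $\deg Q=l-1$, then $Q=\pm T_{l-1}$. Since $\gamma(\psi)=\rho$, we can take $\Theta=\{\psi\}$.

Let $\deg Q=l$. For $-1<y<1$, the equation $Q=y$ has at least $l-1$ roots in $(-1,1)$, so all its roots are real. In particular, $Q$ has no critical value in $(-1,1)$. Hence $Q^{-1}([-1,1])$ is the union of $l$ real intervals with disjoint interiors, called bands, each of which is mapped bijectively onto $[-1,1]$.

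The bands cover $[-1,1]$, and $l-1$ of them lie in $[-1,1]$. As $Q\ne\pm T_l$, the remaining band has points outside $[-1,1]$, necessarily on one side only. Replacing $Q(z)$ by $Q(-z)$ and $a$ by $-\bar a$ changes only the sign in (20). We may therefore assume that

$$Q^{-1}([-1,1])=[-1,1]\cup K,$$

where $K\subset(-\infty,-1]$ is a nondegenerate compact interval. Either $K$ is a whole band, or it is part of a band and contains $-1$. In both cases $Q(1)=\pm1$.

Let $g(\cosh\zeta)=|\operatorname{Re}\zeta|$. Up to an additive constant, $g(Q(z))$ equals $\int\log|z-x|\,d\nu_Q(x)$, where $\nu_Q$ is, on each band, the pullback of the arcsine distribution. So each band has mass one. The function

$$V(z)=l\,g(z)-g(Q(z))$$

is continuous on $\overline{\mathbb C}$ and vanishes on $[-1,1]$. It is superharmonic in $\Omega=\overline{\mathbb C}\setminus[-1,1]$, with Riesz measure $\nu_Q|_K$. The function $\Lambda(z)=\sqrt{(z-1)/(z+1)}$ maps $\Omega$ conformally onto the right half-plane. The Riesz decomposition theorem [14] therefore gives

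$$V(z)=\int_K\operatorname{Re}G(z,x)\,d\nu_Q(x)>0,\qquad G(z,x)=\log\frac{1+\Lambda(z)/\Lambda(x)}{1-\Lambda(z)/\Lambda(x)},\qquad z\in\Omega .$$

For $z$ in the upper half-plane, we choose the branch with $G(z,x)\to0$ as $z\to1$. There $Q(z)\notin[-1,1]$, so $\operatorname{arcosh}Q(z)$ has an analytic branch with positive real part. The function

$$l\operatorname{arcosh}z-\operatorname{arcosh}Q(z)-\int_KG(z,x)\,d\nu_Q(x)$$

has real part zero and is thus constant. Letting $z\to1$ shows that the constant lies in $i\pi\mathbb Z$.

For $x\le-1$, put $y=|\Lambda(a)|/\Lambda(x)$ and $\theta=\operatorname{Im}G(a,x)$. Then $\tanh(G(a,x)/2)=ye^{i\phi}$. By the second identity in (9), this gives $G(a,x)=\gamma(\theta)+i\theta$. The definition of $G$ also gives

$$\frac{d\theta}{dy}=\frac{2(1+y^2)\sin\phi}{|1-y^2e^{2i\phi}|^2},\qquad\tanh\gamma(\theta)=\frac{2y\cos\phi}{1+y^2}. \tag{21}$$

So $\theta$ increases from $0$ to $\psi$ as $x$ decreases from $-1$ to $-\infty$. Let $\Theta$ and $\nu$ be the images of $K$ and $\nu_Q|_K$ under $x\mapsto\theta$. If $\nu$ has mass less than one, then $0\in\Theta$, and we place the missing mass at $0$. This proves a).

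The real Möbius map $z\mapsto|\Lambda(a)|^2/\Lambda(z)^2$ sends $x$ to $y^2$ and $a$ to $e^{-2i\phi}$. By (21), the harmonic measure of the upper half-plane at $a$ is therefore given on $(-\infty,-1]$ by

$$\frac1\pi\,\frac{2y\sin2\phi\;dy}{|1-y^2e^{2i\phi}|^2}=\frac1\pi\tanh\gamma(\theta)\,d\theta .$$

Now $V$ is nonnegative, harmonic in the upper half-plane, and equal to $lg$ on $K$. Poisson's formula and (19) yield

$$\delta=V(a)\ge\frac{lc}\pi\int_\Theta g(x(\theta))\sin\theta\,d\theta. \tag{22}$$

The integrand is positive on $(0,\psi)$ and independent of $l$ and $Q$, while $\delta\le\gamma(\pi/2)$ by a). This proves c).

If $\theta\ge\pi/2$, then $y\ge1$, that is, $1<\Lambda(x)\le|\Lambda(a)|$. Consequently,

$$\tanh g(x)=\frac{2\Lambda(x)}{1+\Lambda(x)^2}\ge\frac{2|\Lambda(a)|}{1+|\Lambda(a)|^2}=t .$$

Hence $c\,g(x)\ge c\operatorname{artanh}t\ge\operatorname{artanh}(ct)=\rho$. Inserting this into (22) gives b). ∎

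**Theorem 3.** *Let $k\ge2$ and $a=\cosh(\rho+i\psi)$, $\rho>0$. Then*

$$E_k^{(r)}(a)\le\frac1{\cosh(k\rho-\epsilon_k)},\qquad \epsilon_k:=\operatorname{arsinh}\Big(\Big|\frac{\sin k\psi}{\sin\psi}\Big|\sinh\rho\Big), \tag{23}$$

*where $|\sin k\psi/\sin\psi|$ is read as $k$ for real $a$. For fixed non-real $a$, the quotient of the two sides tends to $1$ as $k\to\infty$.*

*Proof.* Note that $\epsilon_k\le\operatorname{arsinh}(k\sinh\rho)<k\rho$. Let $0<\psi<\pi$, and let $Q$ be the optimal polynomial of (6) divided by its norm. Then $Q\in\mathcal Z_k$, and $Q(a)=1/E_k^{(r)}(a)$ is real. If $Q=\pm T_k$, then $\sin k\psi=0$ and (23) is an equality.

Otherwise, we apply Proposition 2 with $l=k$. Here $\tilde\psi\equiv0\pmod\pi$, so $Q(a)=\cosh(k\rho-\delta)$, and the mean $\bar\theta$ of $\nu$ satisfies $\sin\bar\theta=|\sin k\psi|$. Jensen's inequality gives $\delta\le\gamma(\bar\theta)=\epsilon_k$, which is (23). By Proposition 2c), $\epsilon_k-\delta\to0$, and this proves the last assertion.

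For real $a$, let non-real points tend to $a$. A subsequence of their optimal polynomials converges to a polynomial of the form required in (6). So (23) holds in the limit. ∎

*Remark 2.* The bound in [6, Theorem 3] is asymptotic to

$$2R^{-k}\,\frac{|\sin(k-1)\psi|+R\,|\sin k\psi|}{|\sin\psi|}.$$

For real $a$, the quotient of the bound (23) and that bound tends to $1-1/R$, which is small for ill-conditioned matrices. The optimal polynomials of (6) are of Zolotarev type [6]. Asymptotic formulae for such polynomials go back to Bernstein (see [12]), whereas the inequality (23) holds for every $k\ge2$.

Combining (5), (7), and Proposition 1b) with Theorems 2 and 3, we arrive at the error bounds.

**Theorem 4.** *Let $A$ be of the form (1), with the spectrum of $T$ in $[\alpha,\beta]$, where $\alpha<\beta$ and $\alpha>0$ if $\sigma=0$. With the notation (2), (8), (13), and (23), the following holds for $k\ge1$.*

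*a) The MR iterates satisfy*

$$\frac{\|b-Ax_k^{MR}\|}{\|b-Ax_0\|}\le E_k(a)\le\frac{1+c\,t_k}{R^k}.$$

*For every choice of $\alpha,\beta,\sigma$, and $k$, there is such a system of order $k+1$ for which*

$$\frac{\|b-Ax_k^{MR}\|}{\|b-Ax_0\|}=E_k(a)\ge\frac{1+c}{R^k+c\mu^k}\ge\frac{20}{21}\cdot\frac{1+c\,t_k}{R^k}.$$

*b) The ME iterates satisfy*

$$\frac{\|x_\star-x_k^{ME}\|}{\|x_\star-x_0\|}\le\frac1{\cosh\big((k+1)\rho-\epsilon_{k+1}\big)}.$$

*Remark 3.* For $\alpha>0$, the estimate for the Galerkin method in [6, Theorem 4c)] is also derived from $E_k(a)$; see [6, (56)–(58)]. Its factor $2/(R^k+R^{-k})$ can therefore be replaced by $(1+ct_k)/R^k$.

## 5. Polynomial preconditioning

Fix $l\ge2$. We apply the MR method to $s(A)Ay=r_0$ with $y_0=0$, and set $x=x_0+s(A)y$. The residuals are then those of the original system.

Following [6], we require that $s(A)A$ is again of the form (1). Accordingly, a nonzero $s\in\Pi_{l-1}$ is called *admissible* if $\lambda s(\lambda)=q(\lambda-i\sigma)+i\tau$ with a real polynomial $q$ and $\tau\in\mathbb R$. Let $W_k(s)$ be the supremum of the relative residual after $k$ steps, taken over all $r_0\ne0$ and all Hermitian $T$, of any order, with spectrum in $[\alpha,\beta]$.

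Since $z(\lambda)$ is a real affine function of $\lambda-i\sigma$ and $z(0)=a$, the admissible polynomials are exactly those given by

$$\lambda s(\lambda)=\kappa\big(Q(a)-Q(z(\lambda))\big),\qquad \kappa\in\mathbb R\setminus\{0\},\quad Q\in\mathcal B_l\ \text{ nonconstant}. \tag{24}$$

Then $s(A)A=\kappa(Q(a)I-Q(Z))$, and so $W_k(s)\le E_k(Q(a))$. For given $s$, we can normalize $Q$ so that it maps $[-1,1]$ onto itself. With this normalization, Proposition 1b) gives

$$W_k(s)=E_k(Q(a)). \tag{25}$$

If $Q(a)\in[-1,1]$, then $s(A)A$ can be singular, and both sides of (25) equal 1.

The Chebyshev preconditioner $s_\star$ of [6, Theorem 6] corresponds to $Q=T_l$. To compare it with the other choices, we need to know how fast $M_k$ can vary.

**Proposition 3.** *Let $k\ge1$ and $\rho_0>0$. In the half-plane $\operatorname{Re}\zeta\ge\rho_0$, the function*

$$N(\zeta):=\log M_k(\cosh\zeta)-k\operatorname{Re}\zeta$$

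*is Lipschitz continuous with constant $2.6/\sinh2\rho_0$.*

*Proof.* Fix $\zeta$ with real part $\rho\ge\rho_0$, and let $p$ be extremal for $\cosh\zeta$. For $0\le\rho_1<\rho$, put $y=e^{-2\rho_1}$ and

$$F(\omega)=\frac2{1+y}\,e^{-k\omega}p(\cosh\omega).$$

This is a polynomial in $v=e^{\rho_1-\omega}$. By (18), $|F|\le1$ for $|v|<1$, and $|F(\zeta)|\ge1/(1+y)$. The Schwarz–Pick lemma gives

$$\Big|\frac{F'(\zeta)}{F(\zeta)}\Big|\le\frac{1+y-(1+y)^{-1}}{2\sinh(\rho-\rho_1)}\le\frac y{\sinh(\rho-\rho_1)} .$$

If $e^{2\rho}\ge3$, take $\rho_1=\rho-\frac12\log3$. The last expression is then $3\sqrt3\,e^{-2\rho}<2.6/\sinh2\rho$. Otherwise take $\rho_1=0$. The middle expression is then $3/(4\sinh\rho)\le\sqrt3/\sinh2\rho$.

Now $N\ge\log|F|+\log\frac{1+y}2$, with equality at $\zeta$. Thus, at every point of the half-plane, the lower Dini derivative of $N$ in each direction is at least $-2.6/\sinh2\rho_0$. Since $N$ is continuous, the assertion follows. ∎

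**Theorem 5.** *Let $l\ge2$ and $k\ge1$, and let $a,\rho,R,c$ be given by (2) and (8).*

*a) Suppose that*

$$k\,c\,\sinh(2l\rho)\ge24. \tag{26}$$

*Then $W_k(s_\star)<W_k(s)$ for every admissible $s$ which is not a multiple of $s_\star$. The same holds without (26) if $k=1$, if $\sigma=0$, or if $T_l(a)$ is purely imaginary.*

*b) Suppose that $\sigma\ne0$, $T_l(a)$ is real, $k\ge2$, $kl\rho\ge3$, and $k\,c\,\sinh(2l\rho)\le1/12$. Then $W_k(s)<W_k(s_\star)$ for some admissible $s$.*

*c) For every admissible $s$,*

$$W_k(s_\star)\le\frac{1+R^{-2l}}{1+R^{-2kl}}\;W_k(s). \tag{27}$$

*The factor cannot be replaced by a smaller one depending only on $k$ and $R^l$.*

*Proof.* If $\sigma=0$, then $a>1$, and it is classical that $|Q(a)|<T_l(a)$ for all $Q\in\mathcal B_l\setminus\{\pm T_l\}$. Since $M_k=|T_k|$ on $\mathbb R\setminus(-1,1)$, both a) and (27) follow. By conjugation, we may assume from now on that $0<\psi<\pi$.

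Let $Q$ be any maximizer of $M_k(Q(a))$ over the compact set $\mathcal B_l$. By (25), part a) follows if we show that $Q=\pm T_l$ under its hypotheses. Put $\tilde a=Q(a)$. As $M_k(\tilde a)\ge M_k(T_l(a))>1$, we have $\tilde a\notin[-1,1]$.

We first show that $Q\in\mathcal Z_l$. Otherwise there is a real $\hat Q\in\Pi_l$ with $\hat Q(a)=\tilde a$ and $\|\hat Q\|_\infty<1$. This follows from the alternation theorem for the $(l-1)$-dimensional Haar space of real multiples of $(z-a)(z-\bar a)$ in $\Pi_l$. Thus $\kappa\hat Q\in\mathcal B_l$ for some $\kappa>1$.

Let $p$ be extremal for $\tilde a$. Then $p(z/\kappa)$ has norm at most one and has modulus $M_k(\tilde a)$ at $\kappa\tilde a$. By Proposition 1a), it has modulus one at no more than $k-1$ points of $[-1,1]$, so it is not extremal for $\kappa\tilde a$. Hence $M_k(\kappa\tilde a)>M_k(\tilde a)$, contrary to the choice of $Q$.

If $Q=\pm T_l$, then (27) is clear. Suppose that $Q\ne\pm T_l$. With the notation of Proposition 2, Corollary 1 gives

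$$\cosh(kl\rho)\le M_k(T_l(a))\le M_k(\tilde a)\le e^{(k-1)\tilde\rho}\cosh\tilde\rho<\tfrac12R^{kl}(1+R^{-2l}). \tag{28}$$

This proves (27). If $k=1$ or $T_l(a)$ is purely imaginary, the second and the last term of (28) are equal, a contradiction.

Next, assume $k\ge2$ and (26). From (28) we get $k\delta<\log2$. Also,

$$2\sinh(kl\rho)\ge k\sinh(2l\rho)\ge24,$$

so that $kl\rho>\log24>\pi\sqrt2\,\log2$. Therefore

$$\delta<\frac{l\rho}{\pi\sqrt2},\qquad\tilde\rho>0.77\,l\rho,\qquad e^{2\delta}<2. \tag{29}$$

By Proposition 2b), $\Theta$ is contained in $[0,3\pi/4]$ or in $[\pi/2,\pi]$. In the first case $\theta\le\frac{3\pi}{2\sqrt2}\sin\theta$ on $\Theta$. In the second case the same bound holds for $\pi-\theta$. By (19) and (20),

$$\operatorname{dist}(l\psi-\tilde\psi,\ \pi\mathbb Z)\le\frac{3\pi}{2\sqrt2}\cdot\frac\delta c .$$

The function $N$ has period $i\pi$, and $(1+9\pi^2/8)^{1/2}<3.48$. Hence (28) and Proposition 3 yield

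$$k\delta\le N(\tilde\rho+i\tilde\psi)-N(l\rho+il\psi)\le\frac{2.6}{\sinh2\tilde\rho}\cdot\frac{3.48\,\delta}c .$$

Since $e^{-x}\sinh(x)/x$ decreases for $x>0$, (29) implies

$$\frac{\sinh2l\rho}{\sinh2\tilde\rho}\le e^{2\delta}\,\frac{l\rho}{\tilde\rho}<2.6 .$$

As $\delta>0$, we obtain $kc\sinh(2l\rho)<2.6^2\cdot3.48<24$. This contradicts (26) and proves a).

For the remaining assertions, let $T_l(a)$ be real, so that $\psi=j\pi/l$ with $1\le j\le l-1$. Put $L=l\rho$. Then $W_k(s_\star)=1/\cosh kL$.

Let $a'=\cosh\zeta'$, $\zeta'=\rho'+i\psi'$, move along the segment from $a$ to $-1$. The angle $2\phi'$ under which $[-1,1]$ is seen from $a'$ is at least $2\phi$. Along the segment, $d\log(a'+1)=\tanh(\zeta'/2)\,d\zeta'$ is real and negative. By (9), $\psi'$ therefore increases to $\pi$, and

$$0<-\frac{d\rho'}{d\psi'}=\cot\phi'\le\cot\phi .$$

Given $0<\Delta\le\pi/2$, stop at $\psi'=\psi+\Delta/l$, and write $a'=\kappa(a+1)-1$ with $0<\kappa<1$. The polynomial $Q(z)=T_l(\kappa(z+1)-1)$ belongs to $\mathcal B_l$, and with $L'=l\rho'$,

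$$Q(a)=\pm\cosh(L'+i\Delta),\qquad0<L-L'\le\Delta\cot\phi. \tag{30}$$

Let $s$ be a corresponding preconditioner (24).

To prove b), choose $\sin\Delta=\tanh L$, so that $\Delta\le\frac\pi2\tanh L$. Let $c'$ be the parameter $c$ of (8) for the point $Q(a)$. Then $c'^2\le\cosh^2L/(1+\cosh^2L)$, whence

$$\log\frac2{1+c'}\ge\frac{1-c'^2}4\ge\frac1{8\cosh^2L}.$$

By (14), $W_k(s)\le(1+c')e^{-kL'}$. Using (30) and $k\ge2$, we find

$$\begin{aligned}\log\frac{W_k(s_\star)}{W_k(s)}&\ge\log\frac2{1+c'}-k(L-L')-e^{-2kL}\\&\ge\frac1{\cosh^2L}\Big(\frac18-\frac\pi4\,k\cot\phi\,\sinh2L-e^{-kL}\Big).\end{aligned}$$

The hypotheses give $k\sinh2L\ge6$, hence $c\le1/72$ and $\cot\phi\le1.01\,c$. So the bracket is at least $1/8-1.01\,\pi/48-e^{-3}>0$. This proves b).

Finally, fix $k$ and $L$. Take $\psi=\Delta=\pi/2$ and $\rho=L/l$, and let $l\to\infty$ through even integers. Then $\cot\phi=\sinh\rho\to0$, so $L'\to L$ by (30). Since $Q(a)$ is purely imaginary,

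$$\frac{W_k(s_\star)}{W_k(s)}\ge\frac{e^{(k-1)L'}\cosh L'}{\cosh kL}\longrightarrow\frac{1+e^{-2L}}{1+e^{-2kL}} .$$

Thus the factor in (27) is best possible. ∎

*Remark 4.* For fixed $\alpha,\beta,\sigma$, and $l$, condition (26) holds for all sufficiently large $k$. If $\alpha>0$, then $c>1/\sqrt2$, and $k\sinh(2l\rho)\ge34$ suffices. In the indefinite case $\alpha=-\beta$, with $l$ even and fixed, parts a) and b) show that the last step at which $s_\star$ fails to be optimal has exact order $1/(l\rho^2)$ as $\rho\to0$.

*Remark 5.* In part a), the case $\sigma=0$ is classical, and the case $k=1$ is essentially the inequality of Duffin and Schaeffer [3]. The constants $24$ and $1/12$ have not been optimized. Theorem 5 concerns the MR method only; we do not prove a corresponding statement for the ME method.
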